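# On the Parallel Efficiency of Entropic Algorithms for Optimal Transport: From $1/\varepsilon$ to $1/\sqrt{\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized entropic algorithm that computes an $\varepsilon$-approximate optimal transport (OT) plan between two probability measures with at most $n$ atoms in $\widetilde O(\varepsilon^{-1/2})$ iterations. Each iteration takes $\widetilde O(n^2)$ work and polylogarithmic depth. The marginals are arbitrary and the costs need only be bounded. This improves the bounds of $\widetilde O(n^2\varepsilon^{-1})$ work and $\widetilde O(\varepsilon^{-1})$ depth of Jambulapati et al. (2019) by a factor of $\varepsilon^{-1/2}$ each. To our knowledge, it is the first algorithm whose work is nearly linear in $n^2$ and whose depth is polylogarithmic in $n$ and sublinear in $1/\varepsilon$. The proof has two parts. First, we analyze an entropic extragradient method that has one dual variable for each atom and one for each cell of a partition of the atoms. If the partition has quality $H$, the error after $T$ iterations is $\widetilde O(H/T)$. Second, we show that $\widetilde O(1/H)$ iterations of the same method produce a partition of quality $H/2$. The results extend to fractional weighted $b$-matching in bipartite graphs with $m$ edges, with $\widetilde O(m\varepsilon^{-1/2})$ work.

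## 1 Introduction

Entropic regularization became the standard approach to optimal transport (OT) largely because its iterations run well in parallel (Cuturi, 2013). One iteration processes all $n^2$ entries of a matrix at once, so the parallel time, or *depth*, is essentially the number of iterations. A central question is therefore how many iterations of nearly linear cost are needed to reach additive error $\varepsilon$.

Altschuler et al. (2017) showed that $\widetilde O(\varepsilon^{-3})$ Sinkhorn iterations suffice, and Dvurechensky et al. (2018) reduced this to $\widetilde O(\varepsilon^{-2})$. Lin, Ho and Jordan (2019), whose paper is our starting point, studied how much acceleration can add. They obtained $\widetilde O(n^{1/3}\varepsilon^{-4/3})$ iterations for accelerated Sinkhorn and $\widetilde O(n^{1/2}\varepsilon^{-1})$ iterations for accelerated gradient and mirror descent. They also identified the size of the dual solution, measured in the appropriate norm, as the quantity that governs these bounds. Jambulapati et al. (2019) removed the polynomial dependence on $n$ using area convexity (Sherman, 2017), and reached $\widetilde O(\varepsilon^{-1})$ iterations.

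The exponent has remained at one since then. Packing and matrix scaling solvers give the same total work (Blanchet et al., 2018; Quanrud, 2019). Later results reduced the memory (Assadi et al., 2022) and the logarithmic factors (Jambulapati and Tian, 2023). Momentum variants of Sinkhorn continue to be developed (Chen and Xu, 2026).

Other methods offer different trade-offs. Minimum-cost flow algorithms solve OT in almost-linear time (Chen et al., 2022; see also arXiv:2612.21496), but they are sequential. Interior-point methods reach depth $\widetilde O(\sqrt n)$ (Lee and Sidford, 2014; van den Brand et al., 2025). Algebraic matching algorithms have polylogarithmic depth but rely on dense matrix inversion (Mulmuley et al., 1987). The table summarizes the parallel bounds for costs in $[0,1]$.

| Method | Work | Depth |
|---|---|---|
| Sinkhorn (Dvurechensky et al., 2018) | $\widetilde O(n^2\varepsilon^{-2})$ | $\widetilde O(\varepsilon^{-2})$ |
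| Accelerated Sinkhorn (Lin et al., 2019) | $\widetilde O(n^{7/3}\varepsilon^{-4/3})$ | $\widetilde O(n^{1/3}\varepsilon^{-4/3})$ |
| Area convexity (Jambulapati et al., 2019) | $\widetilde O(n^2\varepsilon^{-1})$ | $\widetilde O(\varepsilon^{-1})$ |
| Interior point (van den Brand et al., 2025) | $\widetilde O(n^2)$ | $\widetilde O(n^{1/2})$ |
| **This paper** | $\widetilde O(n^2\varepsilon^{-1/2})$ | $\widetilde O(\varepsilon^{-1/2})$ |

**Contributions.** We show that the geometry of the dual problem can be learned during the computation, and that doing so halves the exponent.

1. We propose a two-level entropic extragradient method. Suppose that the atoms are partitioned into cells, that an optimal plan moves mass at most $H$ between cells, and that the optimal potentials are known to average error $H$ up to one shift per cell. The large unknown shifts then act on little mass, while the rest of the mass sees only small corrections. The method turns this into error $\widetilde O(H/T)$, without knowing where the corrections are needed.

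2. We show how to learn such a partition. At every iteration we cut the current plan along its bottlenecks and lower the cost of the cut edges by about $H$. Reaching error about $H^2$ then certifies a partition of quality $H/2$, and this takes $\widetilde O(1/H)$ iterations. Stopping at $H=\sqrt\varepsilon$ gives the main result, Theorem 4.4.

3. We extend the result to sparse bipartite graphs, with work nearly linear in the number of edges (Corollary 4.5).

The closest earlier idea that we know is in the interior-point methods of Kathuria et al. (2020) and Axiotis et al. (2020). They reduce unit-capacity flow problems to $m^{1/3+o(1)}$ mixed $\ell_2$–$\ell_p$ flow problems. A square-root dependence on accuracy is implicit in that approach, and it suggested our exponent. There the error scales with the number of edges, and the subproblems are solved sequentially.

Our algorithm uses several known tools. The extragradient step is that of Nemirovski (2004), and coupling the primal and dual step sizes follows the spirit of area convexity. Moving well-connected sets as units is familiar from multigrid and from Goldberg and Rao (1998). Bottlenecks are found by the parallel congestion approximator of Agarwal et al. (2024), which we use as a black box. Our results are theoretical, and the logarithmic factors are not optimized.

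**Organization.** Section 2 sets up the problem and proves two facts about partitions. Section 3 analyzes the two-level method. Section 4 shows how to learn the partition and proves the main results. Section 5 concludes.

**Notation.** For a vector $x$ and an index set $F$, we write $x(F)=\sum_{e\in F}x_e$. Inequalities, absolute values, products and exponentials of vectors are entrywise. For a vertex set $S$, $\mathbf 1_S$ is its indicator and $\partial S$ is the set of edges with exactly one endpoint in $S$. We write $\partial v$ for $\partial\{v\}$. For a partition $Q$, $\partial Q$ is the set of edges joining different cells. We put $\ell=\lceil\log_2 n\rceil$ and $\rho(a,b)=b-a+a\log(a/b)$. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\ell$. Work and depth refer to a PRAM with unit-cost real arithmetic, including exponentials.

## 2 Problem Setup

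In this section, we state the OT problem and isolate the two properties of it that the analysis uses. We then describe the partitions on which the algorithm is built.

### 2.1 Linear programming representation

Given $C\in\mathbb R_+^{n\times n}$ and probability vectors $r,c$, the OT problem is
$$\min_{X\ge0}\ \langle C,X\rangle\quad\text{s.t.}\quad X\mathbf 1=r,\quad X^\top\mathbf 1=c.$$

**Definition 1.** An *$\varepsilon$-approximate transportation plan* is a feasible $X$ whose cost exceeds the minimum by at most $\varepsilon$.

We scale so that $\|C\|_\infty\le1$ and assume $n^{-2}\le\varepsilon\le1$. For smaller $\varepsilon$, interior-point methods already give better bounds than ours. We also assume that $n$ exceeds a large absolute constant.

It is convenient to allow a general support. An *instance* consists of a connected bipartite graph $(V,E)$ with $n\le|V|\le2n$ and $m=|E|\le n^2$, costs $C\in[0,1]^E$, and masses $\mu_v\ge n^{-4}$ that sum to one on each side. We call the two sides rows and columns. For a row $i$ and a column $j$, set
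$$(Ax)_i=x(\partial i),\qquad (Ax)_j=-x(\partial j),\qquad b_i=\mu_i,\qquad b_j=-\mu_j .$$
The problem is to minimize $\langle C,x\rangle$ subject to $Ax=b$ and $x\ge0$. Relative marginal errors are measured by $\|d\|_\mu=\max_v|d_v|/\mu_v$.

### 2.2 Dual form and rounding

The slack of a potential $y\in\mathbb R^V$ is $s(y)=C-A^\top y$, where $(A^\top y)_{ij}=y_i-y_j$. The dual problem maximizes $\langle b,y\rangle$ subject to $s(y)\ge0$.

**Definition 2.** A feasible instance is *admissible* if it has the following two properties.

- It has an optimal dual solution $y^\star\in[0,1]^V$.
- There is a procedure Round, with $\widetilde O(m)$ work and $\widetilde O(1)$ depth, that maps any $x\ge0$ with $\|Ax-b\|_\mu\le1/2$ to a feasible $x'$ satisfying
$$x'\ge x/4,\qquad \|x'-x\|_1=O(\|Ax-b\|_1).$$

We fix such a $y^\star$ and write $s^\star=s(y^\star)\in[0,2]^E$. The suboptimality of a feasible $x$ is exactly $\langle s^\star,x\rangle$.

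**Lemma 2.1.** *Every instance on a complete bipartite graph is admissible.*

*Proof.* Shift an optimal dual solution so that the smallest column potential is zero. Dual feasibility gives $y_i\le1$ for every row. By complementary slackness, every vertex has an incident edge with $y_i-y_j=C_{ij}$. Hence $y_i\ge0$ for every row and $y_j\le1$ for every column.

For Round, use Altschuler et al. (2017, Algorithm 2 and Lemma 7). That procedure scales down overfull rows, then overfull columns, and adds a nonnegative rank-one matrix. For any $x\ge0$ it returns a feasible $x'$ with $\|x'-x\|_1\le2\|Ax-b\|_1$. If $\|Ax-b\|_\mu\le 1/2$, both scaling factors are at least $2/3$, so $x'\ge x/4$. ∎

### 2.3 Properties of partitions

Let $Q$ be a partition of $V$. A vector $d\in\mathbb R^V$ is *$Q$-balanced* if $d(K)=0$ for every cell $K$. The *oscillation* of $\phi\in\mathbb R^V$ on $Q$ is
$$\operatorname{osc}_Q(\phi):=\sum_{K\in Q}\min_{\gamma\in\mathbb R}\sum_{v\in K}\mu_v|\phi_v-\gamma|=\max\{\langle d,\phi\rangle: d\text{ is $Q$-balanced},\ \|d\|_\mu\le1\}. \tag{1}$$
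The equality is linear programming duality.

We use the following known result, which is a parallel version of the decomposition of Räcke, Shah and Täubig (2014).

**Theorem 2.2** (Agarwal et al., 2024; see also Henzinger et al., 2025). *There are a parameter $\alpha=\widetilde O(1)$ and a randomized algorithm with the following guarantee. Given positive edge capacities $u$ whose ratios are bounded by $n^{O(1)}$, it uses $\widetilde O(m)$ work and $\widetilde O(1)$ depth to build a laminar family $\mathcal F$ of vertex sets, represented as a tree of height $\widetilde O(1)$. With probability at least $1-n^{-4}$, every $d$ satisfying*
$$d(V)=0,\qquad |d(S)|\le u(\partial S)\quad\text{for all }S\in\mathcal F$$
*can be written as $d=Az$ with $|z|\le\alpha u$.*

**Lemma 2.3.** *Given such capacities $u$ and a number $h>0$, a procedure $\mathrm{Partition}(u,h)$ computes a partition $Q$ with $u(\partial Q)\le2h$, using $\widetilde O(m)$ work and $\widetilde O(1)$ depth. With probability at least $1-n^{-4}$,*
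$$\operatorname{osc}_Q(\phi)\le\frac\alpha h\langle u,|A^\top\phi|\rangle\quad\text{for all }\phi. \tag{2}$$

*Proof.* Add $V$ to $\mathcal F$ and process the tree from the leaves upward, one level at a time. Let $R(S)$ be what remains of $S$ after removing its marked proper subsets. Mark $S$ if $S=V$ or $u(\partial S)<h\mu(R(S))$. The cells of $Q$ are the nonempty sets $R(S)$ with $S$ marked.

Every edge of $\partial Q$ leaves some marked set, so $u(\partial Q)\le h\mu(V)=2h$.

Now let $d$ be $Q$-balanced with $\|d\|_\mu\le h$. A marked set is a union of cells, so $d$ sums to zero on it. For an unmarked set $S$,
$$|d(S)|=|d(R(S))|\le h\mu(R(S))\le u(\partial S).$$
Theorem 2.2 gives $d=Az$ with $|z|\le\alpha u$. Thus $\langle d,\phi\rangle\le\alpha\langle u,|A^\top\phi|\rangle$, and (1) implies (2). ∎

The next lemma combines many partitions into one.

**Lemma 2.4.** *Let $Q_1,\dots,Q_T$ be partitions, and let $p_e$ be the fraction of them that cut $e$. Let $Q'$ be the common refinement of $5\ell$ of them, drawn independently and uniformly. Then $\Pr(e\in\partial Q')\le5\ell p_e$. Moreover, with probability at least $1-2n^{-3}$,*
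$$\operatorname{osc}_{Q'}(\phi)\le\frac4T\sum_{t=1}^T\operatorname{osc}_{Q_t}(\phi)\quad\text{for all }\phi.$$

*Proof.* The first claim is a union bound.

Call a pair of vertices bad if more than half of the $Q_t$ separate it. A bad pair lies in one cell of $Q'$ with probability at most $2^{-5\ell}\le n^{-5}$. With the stated probability, no cell of $Q'$ contains a bad pair. Assume this event.

Let $\delta_v^t$ be the distance from $\phi_v$ to a minimizing constant in (1) for the cell of $Q_t$ containing $v$. If $v$ and $v'$ share a cell of $Q_t$, then $|\phi_v-\phi_{v'}|\le\delta^t_v+\delta^t_{v'}$. Hence any two vertices in one cell of $Q'$ satisfy
$$|\phi_v-\phi_{v'}|\le\frac2T\sum_t(\delta_v^t+\delta_{v'}^t).$$
Averaging over the choices $\gamma=\phi_{v'}$ in (1) gives
$$\operatorname{osc}_{Q'}(\phi)\le\sum_{K\in Q'}\sum_{v,v'\in K}\frac{\mu_v\mu_{v'}}{\mu(K)}|\phi_v-\phi_{v'}|\le\frac4T\sum_t\sum_v\mu_v\delta_v^t .$$
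The inner sum equals $\operatorname{osc}_{Q_t}(\phi)$. ∎

## 3 Two-Level Entropic Extragradient

In this section, we analyze the method for a fixed partition $Q$ of an admissible instance. The input also contains a potential $y$, a target $b'$, and a power of two $H\in[1/(2n),1]$. We assume throughout the section that
$$\operatorname{osc}_Q(y^\star-y)\le H,\qquad \|b'\|_\mu\le2,\qquad b'=Ax\text{ for some }x\ge0. \tag{3}$$

The parameters are
$$P=a_3(\alpha+\ell^2),\quad h=\frac HP,\quad \tau=\frac{h^2}H,\quad T=\Big\lceil\frac{a_2\ell^2}{\tau}\Big\rceil,\quad B=a_1\ell,\quad \nu=n^{-12}.$$
Here $a_1,a_2,a_3$ are large absolute constants, chosen in this order. Since $n$ is large, $T\le n^2$ and $\tau\ge n^{-2}$. The Lagrangian for the target $b'$ is
$$\mathcal L(x,y)=\langle C,x\rangle+\langle y,b'-Ax\rangle=\langle b',y\rangle+\langle s(y),x\rangle .$$

### 3.1 Algorithmic procedure

We first normalize the potential and assign each vertex an initial radius.

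**Lemma 3.1.** *With $\widetilde O(m)$ work and $\widetilde O(1)$ depth, one can compute $y^0\in[-3,3]^V$ and radii $\Lambda_v\ge H$ such that:*

1. *$y^\star=y^0+\sum_{K\in Q}\gamma_K\mathbf 1_K+\xi$ for some $|\gamma_K|\le2$ and some $\xi$ with $\sum_v\mu_v|\xi_v|\le4H$;*
2. *$s(y^0)_{ij}\ge-\Lambda_i-\Lambda_j$ for every edge $ij\notin\partial Q$;*
3. *$M_0:=\sum_v\mu_v\Lambda_v=O(H)$.*

*Proof.* Subtract from $y$ its $\mu$-weighted mean on each cell. This does not change (3). Let $y^0$ be the result clipped to $[-3,3]$.

Fix a cell $K$, and let $\gamma$ attain $D_K=\min_\gamma\sum_{v\in K}\mu_v|y_v^\star-y_v-\gamma|$. If $|\gamma|\le2$, take $\gamma_K=\gamma$. Since $y^\star_v-\gamma\in[-3,3]$, clipping does not increase the error. If $|\gamma|>2$, then $D_K\ge\mu(K)$, because $y$ has mean zero on $K$. In this case $\gamma_K=0$ gives error at most $4\mu(K)\le4D_K$. This proves (1).

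For each $\sigma\in\{H,2H,4H,\dots,8\}$, consider the edges outside $\partial Q$ with $s(y^0)_e<-\sigma$. An edge inside a cell satisfies $s(y^0)_{ij}=s^\star_{ij}+\xi_i-\xi_j$. The set $\{v:|\xi_v|>\sigma/2\}$ is therefore a vertex cover of these edges.

We compute a cover $Z_\sigma$ whose mass is at most four times the minimum, by the standard primal-dual method (cf. Khuller et al., 1994). Give each of these edges weight $\nu$. Repeatedly add to $Z_\sigma$ every vertex with incident weight at least $\mu_v/2$, and double the weights of the uncovered edges. This ends after $O(\ell)$ rounds. The incident weight of $v$ never exceeds $\mu_v$, so the total weight is at most the mass of any cover. Also, $\mu(Z_\sigma)$ is at most four times the total weight.

Set $\Lambda_v=H+\sum_{\sigma:\,v\in Z_\sigma}2\sigma$. If an edge outside $\partial Q$ has $s(y^0)_e<-H$, take the largest $\sigma$ with $s(y^0)_e<-\sigma$. Then $s(y^0)_e\ge-2\sigma$, and an endpoint of $e$ lies in $Z_\sigma$. This proves (2). Finally,
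$$M_0\le2H+8\sum_\sigma\sigma\,\mu(\{v:|\xi_v|>\sigma/2\})\le2H+32\sum_v\mu_v|\xi_v|=O(H).\qquad∎$$

A *block* is either a single vertex or a cell of $Q$. A singleton cell and its vertex count as different blocks. Each block $K$ has a radius $\Lambda_K$, a capacity $U_K$, and a dual variable $w_K\in[-\Lambda_K,\Lambda_K]$. Define
$$y(w)=y^0+\sum_{\text{blocks }K}w_K\mathbf 1_K,\qquad \theta_e=5\sum_{\text{blocks }K:\,e\in\partial K}\Lambda_K .$$
The number $\theta_e$ is the entropic regularization parameter of the edge $e$. It is always computed from the current radii.

For a state $z=(x,w)$, a query point $z'=(x',w')$, and a cost perturbation $\pi$, let $\mathrm{Step}(z;z',\pi)$ be the state with entries
$$x_e\exp\Big(-\frac{s(y(w'))_e+\pi_e}{\theta_e}\Big),\qquad \operatorname{clip}_{[-\Lambda_K,\Lambda_K]}\Big(w_K+\frac{\Lambda_K}{U_K}(b'-Ax')(K)\Big).$$

> **Algorithm 1:** $\mathrm{TwoLevel}(b',y,Q,H)$
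>
> **Initialization.** Compute $y^0$ and $\Lambda_v$ by Lemma 3.1. For each vertex, set $U_v=3\mu_v$ and $G_v=0$. For each cell, set $\Lambda_K=3$ and $U_K=n^2\nu$. Set $x=\nu\mathbf 1$ and $w=0$.
>
> **For** $t=1,\dots,T$, with $z_t=(x_t,w_t)$ the current state:
>
> 1. Compute $Q_t=\mathrm{Partition}(x_t+\nu\mathbf 1,h)$ and set $\pi_t=\tau\mathbf 1_{\partial Q}-h\mathbf 1_{\partial Q_t}$.
> 2. Compute $\hat z_t=(\hat x_t,\hat w_t)=\mathrm{Step}(z_t;z_t,\pi_t)$ and $z_t^+=\mathrm{Step}(z_t;\hat z_t,\pi_t)$. Set $(x,w)=z_t^+$.
> 3. Replace each $x_e$ by $\max\{x_e,\nu\}$.
> 4. Add $b'-A\hat x_t$ to $G$. For each vertex with $|G_v|\ge B\mu_v$, double $\Lambda_v$ and reset $G_v=0$.
> 5. Find all cells with $x(\partial K)>U_K$. Double their capacities, and halve $x$ on the union of their boundaries.
> 6. For all rows, and then for all columns: if $x(\partial v)>3\mu_v$, multiply $x_e$ by $e^{-\zeta_v/\theta_e}$ for $e\in\partial v$, with $\zeta_v>0$ chosen so that $x(\partial v)\in[2\mu_v,3\mu_v]$.
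>
> **Output.** $\bar x=\nu\mathbf 1+\frac1T\sum_t\hat x_t$, $\ \bar y=\frac1T\sum_ty(\hat w_t)$, and $Q_1,\dots,Q_T$.

A vertex has a known mass but an unknown distance to travel, so Step 4 learns its radius. A cell has a known radius but an unknown amount of crossing mass, so Step 5 learns its capacity. The perturbation $\pi_t$ is needed for learning the next partition in Section 4.

### 3.2 Technical lemmas

**Lemma 3.2.** *For every iteration $t$ and every block $K$, we have $x_t(\partial K)\le U_K$. Moreover,*
$$\hat x_t\le2x_t,\qquad x_t^+\le2x_t,\qquad x_{t+1}\le2\hat x_t+\nu\mathbf 1 .$$

*Proof.* Every edge satisfies $s(y^0)_e\ge-\theta_e/5$. This is Lemma 3.1 for edges inside a cell. For the other edges, $s(y^0)_e\ge-6$ and $\theta_e\ge30$.

We also have $|s(y(w))_e-s(y^0)_e|\le\theta_e/5$ and $\pi_{t,e}\ge-h\ge-\theta_e/5$. Thus Step multiplies each entry by at most $e^{3/5}<2$, and $x_t^+\le e^{2/5}\hat x_t$. Step 3 adds at most $\nu$, and the later steps only decrease $x$. This proves the three displayed inequalities.

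The capacity bounds hold initially, and we proceed by induction. After Step 3, a cell satisfies $x(\partial K)\le2U_K+n^2\nu\le3U_K$. Step 5 therefore restores its bound. Step 6 restores the vertex bounds and preserves the others. ∎

For a comparison point $z^\circ=(x^\circ,w^\circ)$, define the Bregman distance
$$D(z^\circ,z)=\sum_e\theta_e\,\rho(x^\circ_e,x_e)+\sum_{\text{blocks }K}\frac{U_K}{2\Lambda_K}(w_K^\circ-w_K)^2 .$$
It depends on the current radii and capacities.

**Lemma 3.3.** *At iteration $t$, let $x^\circ\ge0$ and $|w_K^\circ|\le\Lambda_K$ for all blocks. Then*
$$\mathcal L(\hat x_t,y(w^\circ))-\mathcal L(x^\circ,y(\hat w_t))+\langle\pi_t,\hat x_t-x^\circ\rangle\le D(z^\circ,z_t)-D(z^\circ,z_t^+). \tag{4}$$

*Proof.* We omit the index $t$. Let $F(x,w)$ have components $s(y(w))+\pi$ and $-(b'-Ax)(K)$. Then $\mathrm{Step}(z;z',\pi)$ minimizes $\langle F(z'),\cdot\rangle+D(\cdot,z)$ over the domain, and the left side of (4) equals $\langle F(\hat z),\hat z-z^\circ\rangle$. Adding the three-point inequalities for the two steps gives
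$$\langle F(\hat z),\hat z-z^\circ\rangle\le D(z^\circ,z)-D(z^\circ,z^+)+\langle F(\hat z)-F(z),\hat z-z^+\rangle-D(\hat z,z)-D(z^+,\hat z).$$
The inner product on the right is at most
$$\sum_K\Big(|\hat w_K-w_K|\sum_{e\in\partial K}|x_e^+-\hat x_e|+|w_K^+-\hat w_K|\sum_{e\in\partial K}|\hat x_e-x_e|\Big).$$

Let $(x',x'')$ be either $(x^+,\hat x)$ or $(\hat x,x)$. By Lemma 3.2, $(x'+x'')(\partial K)\le4U_K$. Since $\rho(a,b)\ge(a-b)^2/(2(a+b))$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_{e\in\partial K}|x'_e-x''_e|\Big)^2\le8U_K\sum_{e\in\partial K}\rho(x'_e,x''_e).$$
Consequently, for every real $\delta$,
$$|\delta|\sum_{e\in\partial K}|x_e'-x_e''|\le\frac{U_K}{2\Lambda_K}\delta^2+4\Lambda_K\sum_{e\in\partial K}\rho(x_e',x_e'').$$
Summing over blocks bounds the inner product by $D(\hat z,z)+D(z^+,\hat z)$. ∎

We now sum (4) over $t$. The resets in Step 4 divide the iterations into *stages* for each vertex $v$. The radius $\Lambda_v$ is constant during a stage. The *total* of a stage is the sum of $(b'-A\hat x_t)_v$ over its iterations. Every stage except the last has a total of absolute value at least $B\mu_v$.

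Choose comparison points $w_t^\circ$ as follows. For a cell, $w^\circ_K\in[-3,3]$ is arbitrary and independent of $t$. For a vertex, $w^\circ_{t,v}$ is $\Lambda_v$ times the sign of the total of the stage containing $t$. Let $M$ be the final value of $\sum_v\mu_v\Lambda_v$.

**Lemma 3.4.** *There is an absolute constant $a_0$, independent of $a_1,a_2,a_3$, with the following property. If $x^\circ\ge0$ and $x^\circ(\partial v)\le2\mu_v$ for all $v$, then the left sides of (4), with $w^\circ=w_t^\circ$, sum to at most*
$$a_0\ell\,\big(M+x^\circ(\partial Q)\big).$$

*Proof.* Write $W=M+x^\circ(\partial Q)$, and note that $M\ge2H\ge1/n$. The parameters $\theta_e$ never decrease. Their final values satisfy
$$\sum_e\theta_ex_e^\circ\le30W,\qquad T\nu\sum_e\theta_e\le n^{-10}(10n^5M+30n^2)=O(M). \tag{5}$$
Since $D\ge0$, it suffices to bound the initial value of $D$ and its increases in Steps 3–6 by $O(\ell W)$. We use the inequality $\rho(x^\circ_e,x_e)\le x^\circ_e\log(2/\nu)+x_e$, which holds whenever $x_e\ge\nu$.

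*Initial value.* The edge terms contribute $O(\ell W)$ by (5). The vertex terms contribute $O(M)$, and the cell terms contribute $O(n^3\nu)=O(M)$.

*Step 3.* Each iteration adds at most $\nu\sum_e\theta_e$. The total is $O(M)$ by (5).

*Step 4.* At this point $x\ge\nu\mathbf 1$ and $x(\partial v)\le7\mu_v$. Doubling $\Lambda_v$ therefore increases the edge terms by
$$5\Lambda_v\sum_{e\in\partial v}\rho(x_e^\circ,x_e)=O(\ell\mu_v\Lambda_v).$$
With the new radius and the new comparison point, the term of $v$ in $D$ is $O(\mu_v\Lambda_v)$. The radii grow geometrically, so all these increases sum to $O(\ell M)$.

*Step 5.* Let $U$ be the sum of the old capacities of the selected cells, and let $E'$ be the union of their boundaries. Each edge lies on at most two cell boundaries, so $x(E')\ge U/2$. The cell terms increase by at most $6U$. The edge terms change by
$$\sum_{e\in E'}\theta_e\big(x_e^\circ\log2-x_e/2\big)\le\sum_{e\in E'}\theta_ex_e^\circ-7.5\,U,$$
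because $\theta_e\ge30$ on $E'$. The net increase is at most $\sum_{e\in E'}\theta_ex^\circ_e$. A capacity doubles only while it is below the total mass of $x$, which is at most $7$. Each edge is therefore halved $O(\ell)$ times, and (5) bounds the total increase by $O(\ell W)$.

*Step 6.* Increase $\zeta$ continuously from $0$ to $\zeta_v$. The derivative of $D$ is
$$x^\circ(\partial v)-\sum_{e\in\partial v}x_ee^{-\zeta/\theta_e}\le2\mu_v-2\mu_v=0.$$
Thus $D$ does not increase. ∎

### 3.3 Complexity analysis

Let $f=b'-A\bar x$ be the residual of the output. Let $p_e$ be the fraction of $Q_1,\dots,Q_T$ that cut $e$.

**Theorem 3.5.** *Under (3), Algorithm 1 uses $\widetilde O(m/H)$ work and $\widetilde O(1/H)$ depth, and $\|f\|_\mu\le\tau$. Moreover, every $x^\circ\ge0$ with $x^\circ(\partial v)\le2\mu_v$ for all $v$ satisfies*
$$\langle s^\star,\bar x\rangle+\sum_{K\in Q}|f(K)|+\tau\,\bar x(\partial Q)+h\langle p,x^\circ\rangle\le\mathcal L(x^\circ,\bar y)-\langle b',y^\star\rangle+5h^2+2\tau\,x^\circ(\partial Q). \tag{6}$$
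*These statements hold for every outcome of the random choices, so $x^\circ$ may depend on the run. If $Ax^\circ=b'$, then $\mathcal L(x^\circ,\bar y)-\langle b',y^\star\rangle=\langle s^\star,x^\circ\rangle$.*

*Proof.* Put $\tilde x=\frac1T\sum_t\hat x_t$ and $\tilde f=b'-A\tilde x$. The radii of the completed stages of a vertex sum to its final radius minus its initial radius. By the choice of $w_t^\circ$,
$$\sum_t\sum_vw^\circ_{t,v}(b'-A\hat x_t)_v\ge B(M-M_0).$$
Take $a_1=a_0+1$. Lemma 3.4 then yields
$$\mathcal L(\tilde x,y^0)+\sum_{K\in Q}w_K^\circ\tilde f(K)-\mathcal L(x^\circ,\bar y)+\frac1T\sum_t\langle\pi_t,\hat x_t-x^\circ\rangle+\frac MT\le\frac BT\big(M_0+x^\circ(\partial Q)\big). \tag{7}$$

We first bound the radii. Choose $x^\circ\ge0$ with $Ax^\circ=b'$. Then $\mathcal L(x^\circ,\bar y)=\langle C,x^\circ\rangle$, and each of the first four terms in (7) is $O(1)$ in absolute value. Hence $M=O(T+\ell)$, and every radius is at most $n^7$.

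Each vertex therefore has at most $10\ell$ stages. Since $|(b'-A\hat x_t)_v|\le8\mu_v$, each stage has a total of absolute value at most $(B+8)\mu_v$. It follows that
$$\|\tilde f\|_\mu=O(\ell^2/T). \tag{8}$$

Now let $x^\circ$ be arbitrary, and choose $w_K^\circ=\gamma_K+\operatorname{sign}\tilde f(K)$, with $\gamma_K$ from Lemma 3.1. The first two terms of (7) add up to
$$\langle b',y^\star\rangle+\langle s^\star,\tilde x\rangle+\sum_{K\in Q}|\tilde f(K)|-\langle\xi,\tilde f\rangle .$$
By (8) and Lemma 3.1, $|\langle\xi,\tilde f\rangle|=O(\ell^2H/T)$.

Lemmas 2.3 and 3.2 give $\hat x_t(\partial Q_t)\le4h$. Therefore
$$\frac1T\sum_t\langle\pi_t,\hat x_t-x^\circ\rangle\ge\tau\tilde x(\partial Q)-\tau x^\circ(\partial Q)-4h^2+h\langle p,x^\circ\rangle .$$
Choose $a_2$ large enough that
$$\|\tilde f\|_\mu\le\tau/2,\qquad B/T\le\tau,\qquad |\langle\xi,\tilde f\rangle|+BM_0/T\le\tau H/2=h^2/2 .$$
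Substituting into (7) proves (6) for $\tilde x$ and $\tilde f$, with $4.5h^2$ in place of $5h^2$. Adding $\nu\mathbf 1$ to $\tilde x$ changes the left side by $O(n^{-10})\le h^2/2$. It changes the relative residual by at most $2n^{-7}\le\tau/2$. This proves both inequalities.

It remains to count operations. There are $T=\widetilde O(1/H)$ iterations. Each consists of one call to Partition, entrywise operations, sums over block boundaries, and the searches in Step 6. In Step 6, the logarithm of $x(\partial v)$ is $(1/\min_e\theta_e)$-Lipschitz in $\zeta_v$, and a suitable value lies in $[0,2\max_e\theta_e]$. The ratio $\max_e\theta_e/\min_e\theta_e$ is $n^{O(1)}$, so $O(\ell)$ bisection steps suffice. Each iteration thus takes $\widetilde O(m)$ work and $\widetilde O(1)$ depth. ∎

## 4 Learning the Partition

Algorithm 1 makes the slack and the cell residuals as small as $h^2$. The residual at individual vertices is only of order $\tau$, which is too large to be rounded away. We therefore ask that the partition also allow balanced residuals to be corrected cheaply.

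**Definition 3.** A pair $(y,Q)$ has *quality $H$* if the following conditions hold, where $\tau=H/P^2$.

- **(Q1)** $\operatorname{osc}_Q(y^\star-y)\le H$.
- **(Q2)** For every $Q$-balanced $d$ with $\|d\|_\mu\le4\tau$, there is $x^d\ge0$ such that
$$Ax^d=b+d,\qquad x^d(\partial Q)\le H,\qquad \langle s^\star,x^d\rangle\le H\|d\|_\mu .$$

Taking $d=0$ gives an optimal plan $x^0$ that moves mass at most $H$ between cells. The plans $x^d$ appear only in the analysis.

### 4.1 Algorithmic procedure

For $f\in\mathbb R^V$, define its balanced part $f^Q$ by
$$f^Q_v=f_v-\mu_v\frac{f(K)}{\mu(K)}\qquad(v\in K\in Q).$$
This vector is $Q$-balanced, and
$$\|f^Q\|_\mu\le2\|f\|_\mu,\qquad \|f-f^Q\|_\mu\le\|f\|_\mu,\qquad \|f-f^Q\|_1=\sum_{K\in Q}|f(K)|. \tag{9}$$

> **Algorithm 2:** Approximating OT by Algorithm 1
>
> **Step 1.** Set $H=1$ and $y=0$. Let $Q$ be the partition into singletons.
>
> **Step 2.** While $H^2>\varepsilon$:
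> - run $\mathrm{TwoLevel}(b,y,Q,H)$;
> - replace $y$ by $\bar y$;
> - replace $Q$ by the common refinement of $5\ell$ independent uniform samples from $Q_1,\dots,Q_T$;
> - halve $H$.
>
> **Step 3.** Set $d_1=0$ and $J=\lceil\log_2(1/h^2)\rceil$. For $k=1,\dots,J$, compute $\bar x_k$ by $\mathrm{TwoLevel}(b+d_k,y,Q,H)$, and set
> $$f_k=b+d_k-A\bar x_k,\qquad d_{k+1}=2f_k^Q .$$
>
> **Output.** $\mathrm{Round}\big(\sum_{k=1}^J2^{-k}\bar x_k\big)$.

### 4.2 Technical lemmas

**Lemma 4.1.** *Suppose that $(y,Q)$ has quality $H$, and let $d$ be $Q$-balanced with $\|d\|_\mu\le4\tau$. Then (3) holds for $b'=b+d$. The output of Algorithm 1 satisfies $\|f\|_\mu\le\tau$ and*
$$\langle s^\star,\bar x\rangle+\sum_{K\in Q}|f(K)|+\tau\,\bar x(\partial Q)\le11h^2 .$$

*Proof.* Conditions (Q1) and (Q2) imply (3). Apply Theorem 3.5 with $x^\circ=x^d$. Since $\tau H=h^2$, the right side of (6) is at most $4h^2+5h^2+2h^2$. ∎

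The next lemma is the main step. Algorithm 1 lowers the cost of the edges cut by $Q_t$, although its own iterate places little mass on them. If a near-optimal plan placed much more mass there, it would outperform the iterates by more than (6) permits.

**Lemma 4.2.** *Suppose that $(y,Q)$ has quality $H$. One pass through the loop in Step 2 produces a pair $(\bar y,Q')$ of quality $H/2$, except with probability $O(\ell/P+n^{-2})$.*

*Proof.* The constants hidden in this proof do not depend on $a_3$.

*A feasible plan that dominates $\bar x$.* Let $f=b-A\bar x$. By Lemma 4.1 and (9), $\|f^Q\|_\mu\le2\tau$. Let $x'$ be the plan given by (Q2) for $d=f^Q$. Then
$$b-A\,\frac{\bar x+x'}2=\frac{f-f^Q}2 .$$
This residual has $\ell_1$-norm $O(h^2)$ and relative size at most $\tau/2$. Set $X=\mathrm{Round}((\bar x+x')/2)$. Lemma 4.1, (Q2) and Definition 2 give
$$AX=b,\qquad X\ge\bar x/8,\qquad \langle s^\star,X\rangle=O(h^2),\qquad X(\partial Q)=O(H). \tag{10}$$

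*Three applications of (6).* All terms on the left side of (6) are nonnegative. Taking $x^\circ=X$, and then $x^\circ=x^0$, gives
$$\langle p,X+x^0\rangle=O(h). \tag{11}$$
Next take $x^\circ=X\cdot(\mathbf 1-\operatorname{sign}s(\bar y))$. This vector lies between $0$ and $2X$, and
$$\mathcal L(x^\circ,\bar y)-\langle b,y^\star\rangle=\langle s^\star,X\rangle-\langle X,|s(\bar y)|\rangle .$$
Thus (6) and (10) imply
$$\langle X,|s(\bar y)|\rangle=O(h^2). \tag{12}$$

*The new partition.* Lemma 3.2 and $x_1=\nu\mathbf 1$ give
$$\frac1T\sum_t(x_t+\nu\mathbf 1)\le2\bar x\le16X .$$
Each call to Partition uses fresh randomness, so (2) holds in all $T\le n^2$ calls except with probability $n^{-2}$. Together with Lemma 2.4, this shows that, except with probability $O(n^{-2})$,
$$\operatorname{osc}_{Q'}(\phi)\le\frac{64\alpha}h\langle X,|A^\top\phi|\rangle\quad\text{for all }\phi. \tag{13}$$

The plans $X$ and $x^0$ are determined before the samples defining $Q'$ are drawn. By Lemma 2.4 and (11), the conditional expectation of $(x^0+2X)(\partial Q')$ is $O(\ell h)$. Markov's inequality shows that, except with probability $O(\ell/P)$,
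$$(x^0+2X)(\partial Q')\le H/2. \tag{14}$$
Assume (13) and (14) from now on.

*Verification of (Q1).* We have $A^\top(y^\star-\bar y)=s(\bar y)-s^\star$. By (10), (12) and (13),
$$\operatorname{osc}_{Q'}(y^\star-\bar y)\le\frac{64\alpha}h\langle X,|s(\bar y)|+s^\star\rangle=O(\alpha h).$$
This is at most $H/2$ when $a_3$ is large.

*Verification of (Q2).* Halving $H$ also halves $\tau$. We must therefore consider $Q'$-balanced vectors $d$ with $\|d\|_\mu\le2\tau$. Put
$$\kappa=\frac{64\alpha\|d\|_\mu}h\le\frac{128\alpha}P\le1 .$$
By (1) and (13), $\langle d,\phi\rangle\le\kappa\langle X,|A^\top\phi|\rangle$ for every $\phi$. The right side is the support function of the compact convex set $\{Ag:|g|\le\kappa X\}$. Hence $d=Ag$ for some $|g|\le\kappa X$.

Define $x=(1-\kappa)x^0+\kappa X+g$. Then $Ax=b+d$ and $0\le x\le x^0+2\kappa X$. Inequality (14) gives $x(\partial Q')\le H/2$. Since $\langle s^\star,x^0\rangle=0$,
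$$\langle s^\star,x\rangle\le2\kappa\langle s^\star,X\rangle=O(\alpha h)\|d\|_\mu\le\frac H2\|d\|_\mu$$
when $a_3$ is large. ∎

### 4.3 Main results

**Theorem 4.3.** *For an admissible instance and $n^{-2}\le\varepsilon\le1$, a feasible plan of suboptimality at most $\varepsilon/16$ can be computed with probability at least $1-n^{-10}$, using $\widetilde O(m\varepsilon^{-1/2})$ work and $\widetilde O(\varepsilon^{-1/2})$ depth.*

*Proof.* The initial pair has quality $1$. Indeed, the oscillation on singletons is zero, the only balanced vector is zero, and an optimal plan has total mass one.

The loop in Step 2 runs at most $\ell$ times, and $H\ge\sqrt\varepsilon/2\ge1/(2n)$ throughout. By Lemma 4.2, every pair has its stated quality, except with probability $O(\ell^2/P+\ell n^{-2})$. This is at most $1/2$ when $a_3$ is large. Assume that all pairs have their stated quality.

In Step 3, induction using Lemma 4.1 and (9) shows that each $d_k$ is $Q$-balanced with $\|d_k\|_\mu\le4\tau$. Thus Lemma 4.1 applies to every call. Let $x=\sum_k2^{-k}\bar x_k$. Since $2^{-(k+1)}d_{k+1}=2^{-k}f_k^Q$, the balanced residuals telescope:
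$$b-Ax=2^{-J}(b+f_J^Q)+\sum_{k=1}^J2^{-k}(f_k-f_k^Q).$$
Consequently,
$$\|b-Ax\|_1=O(h^2),\qquad \|b-Ax\|_\mu\le1/2,\qquad \langle s^\star,x\rangle\le11h^2 .$$
The rounded plan has suboptimality $O(h^2)=O(\varepsilon/P^2)\le\varepsilon/16$.

Algorithm 2 makes $O(\ell)$ calls to Algorithm 1, so Theorem 3.5 gives the work and depth bounds. To raise the success probability, run $10\ell$ independent copies in parallel. Discard any copy that exceeds these resource bounds or fails to return a feasible plan. Output the cheapest remaining plan. ∎

**Theorem 4.4.** *Let $C\in\mathbb R_+^{n\times n}$, let $r$ and $c$ be arbitrary probability vectors, and let $n^{-2}\|C\|_\infty\le\varepsilon\le\|C\|_\infty$. With probability at least $1-n^{-10}$, an $\varepsilon$-approximate transportation plan can be computed with*
$$\widetilde O\Big(n^2\sqrt{\|C\|_\infty/\varepsilon}\Big)\ \text{work}\qquad\text{and}\qquad\widetilde O\Big(\sqrt{\|C\|_\infty/\varepsilon}\Big)\ \text{depth}.$$

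*Proof.* Scale so that $\|C\|_\infty=1$. As in Dvurechensky et al. (2018) and Lin et al. (2019), smooth the marginals:
$$(\tilde r,\tilde c)=\Big(1-\frac\varepsilon{16}\Big)(r,c)+\frac\varepsilon{16n}(\mathbf 1,\mathbf 1).$$
All masses are now at least $n^{-4}$, so the instance is admissible by Lemma 2.1. Apply Theorem 4.3, and round the result to the marginals $(r,c)$ by the procedure of Altschuler et al. (2017).

The two pairs of marginals differ by at most $\varepsilon/4$ in $\ell_1$-norm. Rounding from either pair to the other therefore changes a plan by at most $\varepsilon/2$ in $\ell_1$-norm. Both plans have mass one and the costs lie in $[0,1]$, so the cost changes by at most $\varepsilon/4$. This bounds both the change in the optimal value and the cost of the last rounding. The total error is at most $\varepsilon/4+\varepsilon/16+\varepsilon/4\le\varepsilon$. ∎

The same argument applies to sparse problems. A fractional matching with vertex capacities $\beta$ is a vector $x\ge0$ with $x(\partial v)\le\beta_v$ for all $v$.

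**Corollary 4.5.** *Consider a bipartite graph with $n$ vertices, $m$ edges, edge weights in $[0,1]$, and vertex capacities $\beta\ge0$. For $n^{-2}\le\varepsilon\le1$, a fractional matching whose weight is within $\varepsilon\|\beta\|_1$ of the maximum can be computed with probability at least $1-n^{-10}$, using $\widetilde O((m+n)\varepsilon^{-1/2})$ work and $\widetilde O(\varepsilon^{-1/2})$ depth.*

*Proof.* We may assume $\beta\ne0$. Add $\varepsilon\|\beta\|_1/(4n)$ to every capacity. Rescale the new capacities to sum to $1/8$, and use them as masses. Add a row $i_0$ and a column $j_0$, each adjacent to the entire opposite side, with the masses needed to make both sides sum to one. Give each new edge cost $1$, and each original edge cost one minus its weight.

Feasible plans correspond to fractional matchings, and the cost of a plan is one minus the weight of its matching. Every feasible plan has $x_{i_0j_0}\ge7/8$.

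We check that this instance is admissible. The edge $i_0j_0$ is tight for any optimal dual solution, so we may take $y^\star_{i_0}=1$ and $y^\star_{j_0}=0$. Dual feasibility bounds row potentials above by $1$ and column potentials below by $0$. Tight edges give the remaining bounds, as in Lemma 2.1.

To round, scale down the edges at overfull original rows, and then at overfull original columns. Fill each deficit at an original vertex through its new edge, and reset $x_{i_0j_0}$ to the value that restores feasibility. The total change is $O(\|Ax-b\|_1)$. The entry $x_{i_0j_0}$ changes from at most $3/2$ to at least $7/8$, and every other entry retains at least $4/9$ of its value.

After undoing the scaling, Theorem 4.3 gives error at most $\frac58\varepsilon\|\beta\|_1$. Scaling down to the original capacities loses at most $\frac14\varepsilon\|\beta\|_1$ more. ∎

## 5 Conclusion

We have shown that $\widetilde O(\varepsilon^{-1/2})$ parallel iterations of nearly linear cost suffice to approximate OT. The saving comes from learning which groups of dual variables move together. A partition of quality $H$ reduces the error of an entropic extragradient method by a factor of $H$, and error of order $H^2$ is enough to learn a better partition. At $\varepsilon=1/n$, the depth agrees with that of interior-point methods. It is polynomially smaller when $\varepsilon\ge n^{-1+\Omega(1)}$.

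Several questions remain open. We do not know whether the exponent $1/2$ is optimal for algorithms with work nearly linear in $n^2$. We also do not know whether the same depth can be reached with $\widetilde O(n^2)$ total work. Finally, the congestion approximator is the only complicated component of the algorithm. A simpler construction for Lemma 2.3 would be the main step toward a practical implementation.

## References

- A. Agarwal, S. Khanna, H. Li, P. Patil, C. Wang, N. White and P. Zhong. Parallel approximate maximum flows in near-linear work and polylogarithmic depth. *SODA*, 2024.
- J. Altschuler, J. Weed and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.
- S. Assadi, A. Jambulapati, Y. Jin, A. Sidford and K. Tian. Semi-streaming bipartite matching in fewer passes and optimal space. *SODA*, 2022.
- K. Axiotis, A. Mądry and A. Vladu. Circulation control for faster minimum cost flow in unit-capacity graphs. *FOCS*, 2020.
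- J. Blanchet, A. Jambulapati, C. Kent and A. Sidford. Towards optimal running times for optimal transport. Preprint, 2018.
- J. van den Brand, H. Gholizadeh, Y. Jiang and T. de Vos. Parallel minimum cost flow in near-linear work and square root depth for dense instances. *SPAA*, 2025.
- L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
- L. Chen and Z. Xu. Accelerating Sinkhorn for entropy-regularized optimal transport. arXiv:2605.30267, 2026.
- M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*, 2013.
- P. Dvurechensky, A. Gasnikov and A. Kroshnin. Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. *ICML*, 2018.
- A. V. Goldberg and S. Rao. Beyond the flow decomposition barrier. *Journal of the ACM*, 1998.
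- M. Henzinger, R. Münk and H. Räcke. An improved quality hierarchical congestion approximator in near-linear time. Preprint, 2025.
- A. Jambulapati, A. Sidford and K. Tian. A direct $\widetilde O(1/\varepsilon)$ iteration parallel algorithm for optimal transport. *NeurIPS*, 2019.
- A. Jambulapati and K. Tian. Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627, 2023.
- T. Kathuria, Y. P. Liu and A. Sidford. Unit capacity maxflow in almost $O(m^{4/3})$ time. *FOCS*, 2020.
- S. Khuller, U. Vishkin and N. Young. A primal-dual parallel approximation technique applied to weighted set and vertex covers. *Journal of Algorithms*, 1994.
- Y. T. Lee and A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.
- T. Lin, N. Ho and M. I. Jordan. On the efficiency of entropic regularized algorithms for optimal transport. arXiv:1906.01437, 2019.
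- *Maximum flow and minimum-cost flow in near-linear time.* arXiv:2612.21496, 2026.
- K. Mulmuley, U. V. Vazirani and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 2004.
- K. Quanrud. Approximating optimal transport with linear programs. *SOSA*, 2019.
- H. Räcke, C. Shah and H. Täubig. Computing cut-based hierarchical decompositions in almost linear time. *SODA*, 2014.
- J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.
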